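# Sharp thresholds for recovering a sparse branching network from message totals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individuals exchange messages and replies along the links of a hidden graph. An observer records only how many messages each individual sends and receives per time slot. We determine, with the exact leading constant, how many slots are needed to learn the graph. The graph is an Erdős–Rényi graph or a block model on $d$ individuals, with degrees of order $D\ge(\log d)^{C_0}$ for an absolute constant $C_0$. Immigration is Poisson, and replies are subcritical with a power-series law. The four unknown parameters of each link are drawn independently from a continuous density on a bounded range that stays away from zero and from criticality.

The threshold for exact recovery is $2\big(\sqrt{2\log d}+\sqrt{\log(dD)}\big)^2/\mathcal I_*$, where $\mathcal I_*\asymp D^{-2}$ is an explicit spectral quantity. Above it, a cross-covariance test that uses no model parameters finds the whole graph with probability tending to one. Below it, every estimator fails with probability tending to one. For $D=o(d)$ we also find, to leading order, the least expected number of misclassified pairs on the time scale $D^2\log(d/D)$.

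The lower bounds rest on an expansion of the exact likelihood ratio for one link. Outside an event of superpolynomially small probability, its logarithm is a bilinear form in the totals of the two endpoints, up to a constant and a vanishing error.

## 1. Introduction

A communication system may conceal who writes to whom and still reveal how many messages each user sends and receives. Hasanli, Mandjes and Wang [7] showed that these totals are informative. They consider a branching model with a fixed number of individuals, Poisson immigration and Bernoulli replies, and estimate the positive parameters of all pairs consistently from the totals. They name sparse networks and growing networks as open directions.

In a large sparse network, the first thing to learn is which pairs communicate at all. This paper determines how long that takes, and whether any method can do it faster than one based on covariances.

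*Model & objectives —* We run the dynamics of [7] on a random graph $G$ with $d$ vertices and degrees of order $D$. The degree may range from a fixed power of $\log d$ to a constant fraction of $d$. Immigration is Poisson, and the replies may for instance be Bernoulli, Poisson or negative binomial. Every link has its own unknown parameter $\theta$, drawn from a continuous density. The precise assumptions are (A1)–(A3) in Section 2.

To a link $\{i,j\}$ with parameter $\theta$ we attach an explicit number $\mathcal I_{ij}(\theta)\asymp D^{-2}$, its information per slot. Let $\mathcal I_*$ be the smallest possible value. For $N$ observed slots we prove the following.

- **Exact recovery** (Theorem 2). The best achievable probability of recovering $G$ jumps from $0$ to $1$ at
$$N_*=\frac{2\big(\sqrt{2\log d}+\sqrt{\log(dD)}\big)^2}{\mathcal I_*}.\tag{1}$$
- **Partial recovery** (Theorem 3). Let $D=o(d)$ and $N\asymp D^2\log(d/D)$. Up to $o(dD)$, the least expected number of errors is the expected number of links with $N\mathcal I_{ij}(\theta)<2\log(d/D)$.

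Both limits are attained by thresholding a statistic made of empirical covariances. So, to leading order, neither higher moments nor the full likelihood can shorten the observation period. If the pairwise counts were visible, $O(\log d)$ slots would suffice.

*Literature & contribution —* Inferring pairwise traffic from aggregate counts is the subject of network tomography [17, 10], where a Gaussian likelihood is often adopted as a working model [3]. Moment estimators for branching processes observed through totals are developed in [7, 1]. These works concern systems of fixed size.

Our observation scheme also arises in the traffic analysis of anonymity systems. Replies are exploited in [4], and [12] studies how many rounds reveal one user's contacts in a different traffic model. For sparse Hawkes networks with weak interactions and all event streams observed, [14] shows that the recovery time has order $\log d$. We know of no earlier sharp threshold for recovering a graph from sent and received totals.

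The shape of (1) is familiar from variable selection with Gaussian noise [5, 2]. The quantity $\mathcal I_{ij}$ is an information of Whittle's type [18], and our test is a portmanteau test in the spirit of Haugh [8]. Our main contribution is the proof that these Gaussian formulas give the true limit for the integer-valued data.

A central limit theorem does not show this. The data have $2dN$ coordinates, each of which may be a sum of only polylogarithmically many terms, and exact recovery is decided by events of polynomially small probability. We instead expand the exact likelihood ratio (Theorem 1), using three ingredients.

- An electrical flow perturbs the unknown parameters of other links, so that a new link leaves almost no trace in the traffic of any single individual.
- A ratio estimate shows that the law of the totals is smooth on its lattice, even when the graph is locally a tree. It adapts to sparse Poisson matrices the switching along long alternating paths that Granet and Joos [6] used for perfect matchings in dense graphs.
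- Poisson integration by parts identifies the score.

*Organization —* Section 2 states the assumptions. Section 3 defines the information and studies bilinear statistics of the totals. Section 4 proves the likelihood expansion. Section 5 gives the estimator and the two thresholds, and Section 6 lists open problems. Two auxiliary lemmas are proved in the appendix.

## 2. Model and notations

Let $X_{ij,n}$ be the number of messages from $i$ to $j$ in slot $n$. It is zero unless $\{i,j\}$ is a link of $G$. On a link, it is the stationary solution of
$$X_{ij,n+1}=I_{ij,n+1}+\sum_{k=1}^{X_{ji,n}}\xi_{ji,n+1,k},$$
with independent immigration and offspring variables. The parameter of the link is $\theta_{ij}=(\lambda_{ij},\lambda_{ji},m_{ij},m_{ji})$, where $\lambda_{ij}=\mathbb E I_{ij,n}$ and $m_{ij}=\mathbb E\xi_{ij,n,k}$. The following assumptions hold throughout.

**(A1) Dynamics.** The immigration variables are Poisson. The offspring laws come from one power-series family, $\mathbb P(\xi=k)\propto a_k\beta^k$ with $a_0>0$. Each mean $m\in(0,1)$ is attained by some $\beta$ strictly inside the radius of convergence.

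**(A2) Graph.** The individuals belong to a fixed number of classes, each containing at least a fixed positive fraction of them. Pairs are linked independently, with probabilities $p_{ij}=b_{ij}D/d\le 1/2$. The constants $b_{ij}=b_{ji}>0$ depend only on the classes. Moreover $D\ge(\log d)^{C_0}$, for a sufficiently large absolute constant $C_0$.

**(A3) Parameters.** Given $G$, the links have independent parameters $\theta_{ij}\sim\Pi_{ij}$, where $\Pi_{ij}$ depends only on the classes. Each $\Pi_{ij}$ is concentrated on the same open set $\mathcal O$ and has a positive continuous density there. The closure $\Theta$ of $\mathcal O$ is a compact subset of $(0,\infty)^2\times(0,1)^2$. Exchanging the two directions preserves $\mathcal O$ and maps $\Pi_{ij}$ to $\Pi_{ji}$.

With one class, $G$ is an Erdős–Rényi graph. Bernoulli offspring give the main specification of [7].

The data are
$$S_{i,n}=(Y_{i,n},Z_{i,n})^\top=\sum_{j\ne i}(X_{ij,n},X_{ji,n})^\top,\qquad i\le d,\quad 1\le n\le N.$$
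We write $S_i\in\mathbb Z^{2N}$ for the record of individual $i$, and $S$ for the whole array. Subtracting from each of the $2d$ series its time average gives $\hat S$. The matrix $J$ exchanges the two coordinates within a slot.

Unless stated otherwise, probabilities average over the graph, the parameters and the traffic. In the lower bounds, an estimator may know the classes and all the laws in (A1)–(A3).

We let $d\to\infty$ and work in the range
$$cD^2\le N\le CD^2\log d.\tag{2}$$
Constants $c,C>0$ may depend on the model. The notation $\tilde O(x)$ means $O(x(\log d)^k)$ with an absolute exponent $k$. Only finitely many such exponents occur, and we choose $C_0$ so that every $\tilde O(D^{-1/20})$ below tends to zero.

A quantity is *negligible* if it is $O(e^{-c\log^2d})$, and an event is negligible if its probability is. We write $\varepsilon_d$ for any negligible quantity. It remains negligible after multiplication by $\exp(O((\log d)^{3/2}))$. The operator norm is $\|\cdot\|$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise norms.

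## 3. Moments in stationarity

### 3.1. The information of a link

For a link with parameter $\theta$, put $V_n=(X_{ij,n},X_{ji,n})^\top$ and $\mu_{ij}=(\lambda_{ij}+\lambda_{ji}m_{ji})/(1-m_{ij}m_{ji})$. The process $V_n$ is an autoregression with coefficient matrix and innovation covariance
$$A=\begin{pmatrix}0&m_{ji}\\ m_{ij}&0\end{pmatrix},\qquad \Omega=\operatorname{diag}\big(\lambda_{ij}+\mu_{ji}\operatorname{Var}\xi_{ji},\ \lambda_{ji}+\mu_{ij}\operatorname{Var}\xi_{ij}\big).$$
Its spectral density is therefore
$$F_\theta(\omega)=\sum_k\operatorname{Cov}(V_k,V_0)e^{-\mathrm ik\omega}=(\mathrm{Id}-Ae^{-\mathrm i\omega})^{-1}\,\Omega\,(\mathrm{Id}-A^\top e^{\mathrm i\omega})^{-1}.$$
The eigenvalues of $F_\theta(\omega)$ lie in $[c,C]$ for $\theta\in\Theta$. The expected spectral density of $S_i$ is $F_i=\sum_{j\ne i}p_{ij}\int F_\theta\,\Pi_{ij}(d\theta)$, whose eigenvalues are of order $D$. Define
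$$\mathcal I_{ij}(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big[F_i^{-1}F_\theta JF_j^{-1}JF_\theta\big]\,d\omega,\qquad \mathcal I_*=\min_{i\ne j}\min_{\theta\in\Theta}\mathcal I_{ij}(\theta).$$
Both quantities are of order $D^{-2}$.

**Example 1.** Take Bernoulli offspring, one class and $p_{ij}=D/d$. Let $\Pi$ put most of its mass near $(\bar\lambda,\bar\lambda,\bar m,\bar m)$, and consider a link with $\theta=(\lambda,\lambda,m,m)$. As $\Pi$ concentrates and $d\to\infty$,
$$D^2\mathcal I_{ij}(\theta)\to2\Big(\frac{\lambda(1+m)}{\bar\lambda(1+\bar m)}\Big)^2\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\frac{1-\bar me^{\mathrm i\omega}}{1-me^{\mathrm i\omega}}\Big|^4d\omega .$$
By Jensen's inequality the last factor is at least one, with equality only for $m=\bar m$. So among links with the same innovation variance $\lambda(1+m)$, those with a typical reply probability are the hardest to see. ◇

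### 3.2. Threads

A *thread* is an immigrant message together with all its descendants. As in the cluster representation of [9], the threads of a link form a Poisson process. By (A1) and the compactness of $\Theta$, their sizes have uniformly exponential tails.

We delete all threads with more than $\log^2d$ messages. This changes the data only on a negligible event, and it changes the moments used below by negligible amounts. Given the network, sets of slots more than $\log^2d$ apart are now independent.

The *footprint* $\gamma\in\mathbb Z^{2N}$ of a thread lists its numbers of messages in the two directions in slots $1,\dots,N$. Let $\nu_\theta$ be the intensity of the nonzero footprints. The probability of a given family tree is a product of at most $\log^2d$ power-series probabilities. Hence, on the footprints with a given first slot,
$$\nu_\theta\text{ and its first two derivatives in }\theta\text{ have total variation }\tilde O(1).\tag{3}$$

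For an oriented link $e=(a,b)$, let $B_e\gamma$ be the array that equals $\gamma$ at individual $a$, equals $J\gamma$ at $b$, and vanishes elsewhere. Then $S$ is the sum of $B_e\gamma$ over all threads. Each $B_e\gamma$ is *balanced*: in every slot, its sent entries and its received entries have the same sum.

Let $\Gamma_\theta=\int\gamma\gamma^\top d\nu_\theta$ and $\Gamma_i=\sum_{j\ne i}p_{ij}\int\Gamma_\theta\,\Pi_{ij}(d\theta)$. Up to negligible errors, these are the block Toeplitz matrices of $F_\theta$ and $F_i$.

Call a matrix *local* if it only connects slots at distance $\tilde O(1)$. Call a vector local if it is supported on $\tilde O(1)$ consecutive slots. As $\Gamma_i$ has a bounded condition number, the first $\log^2 d$ terms of a Neumann series give a symmetric local matrix negligibly close to $\Gamma_i^{-1}$. We use it in place of $\Gamma_i^{-1}$ in the proofs. Products of local Toeplitz matrices have boundary effects in only $\tilde O(1)$ rows, so
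$$\operatorname{tr}\big(\Gamma_i^{-1}\Gamma_\theta J\Gamma_j^{-1}J\Gamma_\theta\big)=N\mathcal I_{ij}(\theta)+\tilde O(D^{-2}).\tag{4}$$

A *network* is a graph with a thread intensity $\nu_e$ on each link. For a fixed network, let $\Sigma=\operatorname{Cov}(S)$, with blocks $\Sigma_{ab}$ indexed by individuals. Put $D_0=D\min b_{ij}$. The network is *regular* if the following hold.

- **(R1)** All degrees are $O(D)$, and each $\nu_e$ equals $t\nu_\theta$ for some $t\in[0,1]$ and $\theta\in\Theta$.
- **(R2)** $\|\Sigma_{aa}-\Gamma_a\|=\tilde O(\sqrt D)$ for all $a$.
- **(R3)** The links with $t=1$ contain a graph whose adjacency matrix $H$ has row sums $D_0+\tilde O(\sqrt D)$ and satisfies $\|H-(D_0/d)\mathbf 1\mathbf 1^\top\|=\tilde O(\sqrt D)$.

Condition (R1) gives $\|\Sigma\|=O(D)$, and $\|\Sigma_{ab}\|=O(1)$ for $a\ne b$.

The random network is regular outside a negligible event, also when the state of one pair is prescribed. Conditions (R1) and (R2) follow from Bernstein's inequality, applied to the degrees and to the entries of the local matrices $\Sigma_{aa}$. For (R3), thin $G$ to an Erdős–Rényi graph with edge probability $D_0/d$ and use the matrix Bernstein inequality [16]. It states that independent centered symmetric $n\times n$ matrices $X_k$ of norm at most one satisfy
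$$\mathbb P\Big(\Big\|\sum X_k\Big\|>x\Big)\le 2n\exp\Big(-\frac{x^2}{2\|\sum\mathbb EX_k^2\|+2x/3}\Big).$$

### 3.3. Bilinear statistics

**Lemma 1.** *Fix a regular network and put $\tilde S=S-\mathbb ES$. For oriented pairs $e=(a,b)$, distinct as unordered pairs, let $T_e=\tilde S_a^\top K_e\tilde S_b$, where $K_e$ is local with entries $\tilde O(D^{-2})$. Then $\mathbb ET_e=\operatorname{tr}(K_e\Sigma_{ba})$, and there are centered variables $T'_e$ with the following properties.*

1. *Outside a negligible event, $T_e-\mathbb ET_e-T'_e$ is negligible, and replacing $\tilde S$ by $\hat S$ changes $T_e$ by $\tilde O(1/D)$.*
2. *$\operatorname{Var}T'_e=\operatorname{tr}(K_e^\top\Gamma_aK_e\Gamma_b)+\tilde O(D^{-1/2})$, and $\operatorname{Cov}(T'_e,T'_{e'})=\tilde O(1/D)$ for $e\ne e'$.*
3. *If $X=\sum c_eT'_e$ with $\|c\|_1\le D^{1/4}$, then $\operatorname{Var}X=\tilde O(\|c\|_2^2)$ and $\log\mathbb Ee^X=\frac12\operatorname{Var}X+\tilde O(D^{-1/4})$.*

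*Proof.* By Bernstein's inequality for Poisson sums, all entries of $\tilde S$ are at most $\sqrt D\log d$ in absolute value outside a negligible event. Clip them at this level, form the same bilinear expressions, and center these to obtain $T'_e$. Means and covariances of the bilinear expressions change negligibly under clipping.

By Lemma 5 in the appendix, outside a negligible event the time averages of $\tilde S$ are $\tilde O(\sqrt{D/N})$. In the same way, the time sums of $K_e\tilde S_b$ and $K_e^\top\tilde S_a$ are $\tilde O(D^{-2}\sqrt{ND})$. This proves part 1.

For $e'=(a',b')$, the covariance of $T_e$ and $T_{e'}$ is
$$\operatorname{tr}(K_e^\top\Sigma_{aa'}K_{e'}\Sigma_{b'b})+\operatorname{tr}(K_e^\top\Sigma_{ab'}K_{e'}^\top\Sigma_{a'b})$$
plus a fourth-cumulant term. A thread involves only two individuals, so that term vanishes for $e\ne e'$. For $e=e'$ it is $\int(\gamma^\top K_eJ\gamma)^2d\nu_e=\tilde O(D^{-2})$. When $e\ne e'$, each trace contains at most one diagonal block of $\Sigma$. Part 2 now follows from (R1), (R2) and (2).

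Let $\mathsf K$ be the symmetric matrix of the quadratic form $\sum c_eT_e$. The trace terms in its variance add up to
$$2\operatorname{tr}((\mathsf K\Sigma)^2)\le2\|\Sigma\|^2\|\mathsf K\|_2^2=\tilde O(\|c\|_2^2).$$
Finally, $X$ is a sum of $N$ terms of size $\tilde O(\|c\|_1/D)$, with range of dependence $\tilde O(1)$. Lemma 5 gives its exponential moment, with error $\tilde O(N\|c\|_1^3D^{-3})=\tilde O(D^{-1/4})$. ∎

## 4. The likelihood ratio of a link

### 4.1. Smoothness of the law of the totals

We first consider a single slot without replies. A vector $r\in\mathbb Z^{2d}$ lists $d$ row sums and $d$ column sums, and is balanced if the two totals agree. The corresponding unit vectors are $\mathbf e_a$ and $\mathbf e'_b$.

**Lemma 2.** *Let $H$ be as in (R3), and let $\kappa>0$ be fixed. Let $W$ have independent $\mathrm{Poisson}(\kappa H_{ab})$ entries, and let $q(r)$ be the probability that its margins equal $r$. Suppose that $r,v\in\mathbb Z^{2d}$ are balanced, that all entries of $r$ are $\kappa D_0+\tilde O(\sqrt D)$, and that $\|v\|_1=\tilde O(1)$. Then*
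$$q(r+v)=\big(1+\tilde O(D^{-1/2})\big)\,q(r).$$

*Proof.* Write $\delta$ for any quantity that is $\tilde O(D^{-1/2})$.

*Counting walks.* Let $W$ be any nonnegative matrix with all margins $(1+\delta)\kappa D_0$, and put $M=WH/(\kappa D_0^2)$. The row and column sums of $M$ are $1+\delta$, and its entries are $O(1/D)$. Hence the entries of $M^k$ are $O(1/D)$ for $1\le k\le2k_0$, where $k_0=\lceil\log d\rceil+1$.

Let $P=\mathbf 1\mathbf 1^\top/d$ and $M_0=P+(\mathrm{Id}-P)M(\mathrm{Id}-P)$. Since $\|W\|=O(D)$, condition (R3) gives $\|M_0-P\|=\delta$. So $M_0^k=P+(M_0-P)^k$ has entries $(1+\delta)/d$ for $k\ge k_0$.

The entries of $M-M_0$ are $\delta/d$, so both matrices have absolute row and column sums at most $1+|\delta|$. The identity $M^k-M_0^k=\sum_{l<k}M^l(M-M_0)M_0^{k-1-l}$ then yields
$$M^k(a,a')=(1+\delta)/d\qquad(k_0\le k\le2k_0).$$

For $a\ne a'$, let $R_W(a,a')$ be the contribution to $M^{2k_0}(a,a')$ of the walks $a=a_0,\dots,a_{2k_0}=a'$ with distinct vertices. The walks with $a_l=a_{l+k}$, for given $l$ and $1\le k<2k_0$, contribute at most
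$$\max_bM^k(b,b)\cdot M^{2k_0-k}(a,a')=O\big(1/(dD)\big),$$
because one of the two exponents is at least $k_0$. There are $O(k_0^2)$ choices of $l$ and $k$. Thus $R_W(a,a')=(1+\delta)/d$ for every such $W$.

*Switching.* Let $r^\circ$ have entries $(1+\delta)\kappa D_0$, with column total one larger than row total. Expand $R_W(a,a')$ over the distinct rows $a_l$ and the intermediate columns $b_l$. The cells $(a_{l-1},b_l)$ are distinct. In each of them, apply the identity $\mathbb E[W_{ab}\phi(W_{ab})]=\kappa H_{ab}\,\mathbb E\phi(W_{ab}+1)$. This gives
$$\mathbb E\big[R_W(a,a');\ W\text{ has margins }r^\circ+\mathbf e_a\big]=\sum_{(a_l),(b_l)}\ \prod_{l=1}^{2k_0}\frac{H_{a_{l-1}b_l}H_{a_lb_l}}{D_0^2}\;q\Big(r^\circ-\sum_{l=1}^{2k_0-1}\mathbf e_{a_l}-\sum_{l=1}^{2k_0}\mathbf e'_{b_l}\Big).$$
Reversing the paths shows that the right side is symmetric in $a$ and $a'$. The left side is $(1+\delta)q(r^\circ+\mathbf e_a)/d$. So moving one unit from one row sum to another multiplies $q$ by $1+\delta$. The same holds for columns.

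*Removing a message.* The same Poisson identity gives
$$r_a\,q(r)=\kappa\sum_bH_{ab}\,q(r-\mathbf e_a-\mathbf e'_b).$$
By the previous step, the numbers $q(r-\mathbf e_a-\mathbf e'_b)$, $b\le d$, agree up to factors $1+\delta$. Hence $q(r-\mathbf e_a-\mathbf e'_b)=(1+\delta)q(r)$ for all $a$ and $b$. Every balanced $v$ is a sum of $O(\|v\|_1)$ vectors $\pm(\mathbf e_a+\mathbf e'_b)$, which completes the proof. ∎

Let $\Lambda$ be the lattice of balanced integer arrays over the $N$ slots. For $v\in\Lambda$ put $\Delta_vf(S)=f(S+v)-f(S)$.

We say that an operator has *order $k$ and mass $\mathfrak m$* if it can be written as $\sum_{n\le N}\mathcal D_n$ in the following way. Each $\mathcal D_n$ is a linear combination of products $\Delta_{v_1}\cdots\Delta_{v_k}$, with absolute coefficient sum $\tilde O(\mathfrak m)$. The $v_l$ satisfy $\|v_l\|_1=\tilde O(1)$ and are supported within $\tilde O(1)$ slots of $n$. Since $\Delta_v\Delta_w=\Delta_{v+w}-\Delta_v-\Delta_w$, an operator of order $k+1$ also has order $k$.

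**Lemma 3.** *In a regular network, let $\mathcal D$ have order $k\in\{1,2,3\}$ and mass $\mathfrak m\le1$. Then for all $f:\Lambda\to[0,1]$,*
$$|\mathbb E\,\mathcal Df(S)|\le\tilde O(\mathfrak mD^{1-k/2})\,\mathbb Ef(S)+\varepsilon_d.$$

*Proof.* On every edge of $H$, threads consisting of one message have intensity at least some constant $3\kappa$ per slot and direction. So $S=S^0+S^1+S^2+S^3$ with independent terms, where $S^1,S^2,S^3$ have independent slots with law $q$.

Call a slot typical if its entries are within $\sqrt D\log d$ of $\kappa D_0$. Put
$$\varphi_v(r)=\prod_n\frac{q(r_n-v_n)}{q(r_n)}-1$$
if $r$ has positive probability and is typical in all slots where $v$ is nonzero. Otherwise put $\varphi_v(r)=0$. Lemma 2 gives $\varphi_v=\tilde O(D^{-1/2})$, and shows that $q(r_n-v_n)=0$ whenever a typical $r_n$ has $q(r_n)=0$.

Both $S^l$ and $S^l+v$ are typical outside a negligible event. Hence, for every function $\phi=O(1)$,
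$$\mathbb E\,\Delta_v\phi(S^l)=\mathbb E[\varphi_v(S^l)\phi(S^l)]+\varepsilon_d.$$
In particular, $\mathbb E\varphi_v(S^l)$ is negligible.

Using $S^l$ for the $l$th difference, we get
$$\mathbb E\,\Delta_{v_1}\cdots\Delta_{v_k}f(S)=\mathbb E\Big[f(S)\prod_{l\le k}\varphi_{v_l}(S^l)\Big]+\varepsilon_d.$$
Thus $\mathbb E\,\mathcal Df(S)=\mathbb E[f(S)\sum_n\Phi_n]+\varepsilon_d$. The variables $\Phi_n$ are bounded by $\tilde O(\mathfrak mD^{-k/2})$, have negligible means, and have range of dependence $\tilde O(1)$. By Lemma 5, their sum is $\tilde O(\mathfrak mD^{-k/2}\sqrt N)$ outside a negligible event. Now use (2). ∎

We also need a discrete Taylor formula. In each slot, take the lattice basis consisting of $\mathbf e_a+\mathbf e'_d$ for $a\le d$ and $\mathbf e'_b-\mathbf e'_d$ for $b<d$. Let $\Delta_\alpha$ be the differences along these basis vectors. For a real balanced array $v$ with coordinates $v_\alpha$, define
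$$\partial_v=\sum_\alpha v_\alpha\big(\Delta_\alpha-\tfrac12\Delta_\alpha^2\big).$$
This is linear in $v$, and $\sum|v_\alpha|\le\|v\|_1$.

For $v\in\Lambda$, Newton's expansion of $1+\Delta_v=\prod_\alpha(1+\Delta_\alpha)^{v_\alpha}$ to second order gives
$$\Delta_v=\partial_v+\tfrac12\partial_v^2+\mathcal R_v.\tag{5}$$
Here $\mathcal R_v$ is a combination of translated triple differences with absolute coefficient sum $O(\|v\|_1^3)$. Indeed, each of the at most $\|v\|_1$ factors $(1+\Delta_\alpha)^{\pm1}$ translates the previous remainder and adds $O(\|v\|_1^2)$ to the coefficient sum. The translations are absorbed by $(1+\Delta_w)\Delta_u=\Delta_{u+w}-\Delta_w$. So $\mathcal R_v$ has order three when $v$ is local and $\|v\|_1=\tilde O(1)$.

### 4.2. The expansion

Fix a pair $(i,j)$ and $\theta\in\mathcal O$. Let $G^-$ record the links among all other pairs. Let $P_0$ be the law of $(G^-,S)$ given that $\{i,j\}$ is not a link. Let $P_1$ be its law given that $\{i,j\}$ is a link with parameter $\theta$. In both laws, the parameters of the other links are integrated out. Put
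$$T=T_{ij}^\theta=\hat S_i^\top\Gamma_i^{-1}\Gamma_\theta J\Gamma_j^{-1}\hat S_j,\qquad s=N\mathcal I_{ij}(\theta).$$

**Theorem 1 (Likelihood expansion).** *Assume (A1)–(A3) and (2). Outside an event that is negligible under both $P_0$ and $P_1$,*
$$\log\frac{P_1(G^-,S)}{P_0(G^-,S)}=T-\frac s2+\tilde O(D^{-1/20}).$$
*The bounds are uniform in $(i,j)$ and in $\theta$ on compact subsets of $\mathcal O$.*

*Proof.* We join the two hypotheses by a path of networks and compute the score along it.

*Step 1: a compensating perturbation.* Use the coordinates $(\lambda_{ab},\lambda_{ba},\lambda_{ab}m_{ab},\lambda_{ba}m_{ba})$ for the parameter of a link $(a,b)$. In these coordinates $\nu$ is homogeneous of degree one. Let $x$ be the point corresponding to $\theta$, and put $\sigma=(\log d)^{-2}$. Consider the random parameter
$$x_e=(1+\sigma z_e)\,x+u_e.\tag{6}$$
Here $z_e$ is standard normal conditioned on $|z_e|\le\log d$, and $u_e$ is independent and uniform on the ball of radius $D^{-3/10}$ in $x^\perp$.

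The law of (6) is concentrated near $x$ and has density $O(\sigma^{-1}D^{9/10})$. By (A3), we can therefore generate the pairs other than $\{i,j\}$ as follows. Each pair is *marked* with each of its two orientations $e$ with probability $D_1/d$, where $D_1=c\sigma D^{1/10}$ and the two marks exclude each other. A marked pair is a link with parameter (6). An unmarked pair follows the residual law.

By the scalar and matrix Bernstein inequalities, the matrix of marks satisfies the hypotheses of Lemma 6 with degree $D_1$, outside a negligible event. That lemma gives weights $h_e$ on the marked links, depending only on the marks. Their row sums are $1$ at $i$ and $0$ elsewhere, their column sums are $1$ at $j$ and $0$ elsewhere, and
$$\|h\|_1=\tilde O(1),\qquad\|h\|_2=\tilde O(D^{-1/20}).\tag{7}$$
Set $c_{(i,j)}=1$, set $c_e=-h_e$ on the marked links, and set $c_e=0$ otherwise. Then
$$\sum_bc_{(a,b)}=0\ \text{ for all }a,\qquad\sum_ac_{(a,b)}=0\ \text{ for all }b.\tag{8}$$

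Condition on the marks and on the network outside $\{i,j\}$, which we may assume regular. For $t\in[0,1]$, give $(i,j)$ the intensity $t\nu_\theta$, and give each marked link the parameter $x_e(t)=x_e-th_ex$. By (7), all these networks are regular. Write $\mathbb E_t$ for the corresponding expectation.

In Steps 2–4 we fix $t$. We identify an operator $\mathcal D$ with the functional $f\mapsto\mathbb E_t\mathcal Df(S)$, and a random variable $U$ with $f\mapsto\mathbb E_t[Uf(S)]$. We write $\approx$ between two functionals if they differ by at most
$$\tilde O(D^{-1/20})\,\mathbb E_tf(S)+\varepsilon_d\qquad\text{for all }f:\Lambda\to[0,1].$$
By Lemma 3 and the Cauchy–Schwarz inequality, the following are $\approx0$:

- operators of order three and mass $1$;
- operators of order one and mass $D^{-3/5}$;
- random variables with polynomially bounded second moment that are $\tilde O(D^{-1/20})$ outside a negligible event.

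*Step 2: the derivative along the path.* Differentiating the Poisson probabilities gives
$$\frac d{dt}\mathbb E_tf(S)=\mathbb E_t\mathcal D_tf(S),\qquad\mathcal D_t=\sum_e\int\Delta_{B_e\gamma}\,\dot\nu_e(d\gamma).$$
For a marked link, $x_e(t)$ is a positive multiple of a point $x'$ with $|x'-x|=O(D^{-3/10})$. Homogeneity gives
$$\dot\nu_e=-h_e\nabla\nu_{x'}\cdot x=-h_e\big(\nu_{x'}+\nabla\nu_{x'}\cdot(x-x')\big).$$
By Taylor's formula and (3), the bracket is $\nu_\theta$ up to total variation $\tilde O(D^{-3/5})$ per slot. So we may replace every $\dot\nu_e$ by $c_e\nu_\theta$.

Now apply (5). The linear terms cancel, because $\sum_ec_eB_e=0$ by (8). Hence
$$\mathcal D_t\approx\frac12\sum_ec_e\int\partial_{B_e\gamma}^2\,\nu_\theta(d\gamma).\tag{9}$$

*Step 3: integration by parts.* Let $\nu$ be the intensity of all threads, viewed as a measure on pairs $(e',\gamma')$. For a function $g$ of these pairs, put
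$$U_g=\sum_{\text{threads}}g-\int g\,d\nu,\qquad\mathcal A_g=\int g\,\Delta_{B_{e'}\gamma'}\,d\nu.$$
Mecke's formula [13] states that $\mathbb E_t[U_gF]=\int g\,\mathbb E_t[F^+-F]\,d\nu$, where $F^+$ is $F$ evaluated with the thread $(e',\gamma')$ added. Applying it twice yields
$$\mathbb E_t\big[(U_g^2-\mathbb E_tU_g^2)f(S)\big]=\mathbb E_t\big[(\mathcal A_g^2+\mathcal A_{g^2})f(S)\big].\tag{10}$$

For each $e=(a,b)$ and $\gamma$ in (9), we construct a function $g=g_1+g_2$. It is supported on footprints within $\tilde O(1)$ slots of $\gamma$ and satisfies
$$\int g\,B_{e'}\gamma'\,d\nu=B_e\gamma,\qquad\int|g|\,d\nu=\tilde O(1),\qquad\int g^2d\nu=\tilde O(1/D).\tag{11}$$

Let $w$ be the array with $w_a=\Gamma_a^{-1}\gamma$, $w_b=\Gamma_b^{-1}J\gamma$, and zeros elsewhere. Put $g_1(e',\gamma')=\langle w,B_{e'}\gamma'\rangle$. This function is $\tilde O(1/D)$, and its support has $\nu$-measure $\tilde O(D)$. It contributes $\Sigma w$ to the first integral in (11).

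The residual $r=B_e\gamma-\Sigma w$ is local and balanced. By (R2), its entries at $a$ and $b$ are $\tilde O(D^{-1/2})$. Its entries at the $O(D)$ other neighbors of $a$ and $b$ are $\tilde O(1/D)$, and the rest vanish. Thus $\|r\|_1=\tilde O(1)$ and $\|r\|_2=\tilde O(D^{-1/2})$.

Apply Lemma 6 to $H$ in each slot. It writes $r$ as a real combination of single messages along edges of $H$, with coefficients of $\ell^1$-norm $\tilde O(1)$ and $\ell^2$-norm $\tilde O(1/D)$. On each of these single-message footprints, let $g_2$ be the coefficient divided by the intensity of the footprint. Put $g_2=0$ elsewhere. These intensities are bounded below, so (11) holds.

By (5) and (11), $\mathcal A_g$ equals $\partial_{B_e\gamma}$ plus terms of order two. So $\mathcal A_g^2$ equals $\partial_{B_e\gamma}^2$ plus terms of order three. After integration as in (9), these last terms have mass $1$. The terms $\mathcal A_{g^2}$ add up to an operator of order one and mass $1/D$. Therefore (10) gives
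$$\mathcal D_t\approx\frac12\sum_ec_e\int\big(U_g^2-\mathbb E_tU_g^2\big)\,\nu_\theta(d\gamma).\tag{12}$$

*Step 4: the score.* By Bernstein's inequality, $U_{g_1}=\tilde O(D^{-1/2})$ and $U_{g_2}=\tilde O(1/D)$ outside a negligible event. Both are linear in $\gamma$, so a union bound over $e$ and over unit vectors $\gamma$ makes these bounds simultaneous.

The terms $2U_{g_1}U_{g_2}+U_{g_2}^2$ therefore contribute $\tilde O(D^{-3/2})$ per slot to (12). These contributions are centered and have range of dependence $\tilde O(1)$. After clipping, Lemma 5 shows that their sum is $\tilde O(D^{-1/2})$ outside a negligible event. We may thus replace $g$ by $g_1$ in (12).

With $R_a=\Gamma_a^{-1}\tilde S_a$ we have $U_{g_1}=\gamma^\top(R_a+JR_b)$, and so
$$\tfrac12\int U_{g_1}^2\,d\nu_\theta=\tfrac12R_a^\top\Gamma_\theta R_a+\tfrac12R_b^\top J\Gamma_\theta JR_b+T_e,\qquad T_e=R_a^\top\Gamma_\theta JR_b.$$
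By (8), the first two terms cancel in the sum over $e$. This leaves $\mathcal D_t\approx\sum_ec_e(T_e-\mathbb E_tT_e)$.

Apply part 3 of Lemma 1 with coefficients $\pm D^{1/20}h_e$. By (7), the marked links contribute $\tilde O(D^{-1/20})$ outside a negligible event. For the remaining pair, (4) and Lemma 1 show that $T_{(i,j)}$ has mean $ts+\tilde O(D^{-2})$ and variance $s+o(1)=O(\log d)$.

Let $\bar T$ be $T$ clipped at $\pm(\log d)^{3/2}$. Lemma 1 and Chernoff's bound give $T=\bar T=T_{(i,j)}+\tilde O(1/D)$ outside a negligible event. We have proved that
$$\mathcal D_t\approx\bar T-ts.\tag{13}$$

*Step 5: integrating and averaging.* Put $\psi(t)=\mathbb E_t\big[f\exp\big((1-t)\bar T-(1-t^2)s/2\big)\big]$. The exponential factor is at most $\exp((\log d)^{3/2})$. After rescaling, (13) therefore gives $|\psi'(t)|\le\tilde O(D^{-1/20})\psi(t)+\varepsilon_d$. By Gronwall's inequality,
$$\mathbb E_1f=\big(1+\tilde O(D^{-1/20})\big)\,\mathbb E_0\big[fe^{\bar T-s/2}\big]+\varepsilon_d.$$

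Here $f$ may also depend on $G^-$, while $\bar T$ is a function of $S$ alone. Average over the marks and the network. At $t=0$ we obtain $P_0$. At $t=1$ we obtain $P_1$, except that the vector $z$ in (6) is shifted by $-h/\sigma$.

The conditioning $|z_e|\le\log d$ has a negligible effect. Without it, the shift has density $\exp(-\langle z,h\rangle/\sigma-\|h\|_2^2/2\sigma^2)$. By (7), this is $1+\tilde O(D^{-1/20})$ outside an event that is negligible under both Gaussian laws. So for some $\eta$ with $D^{-1/20}\le\eta=\tilde O(D^{-1/20})$,
$$\Big|\int f\,dP_1-\int fe^{\bar T-s/2}dP_0\Big|\le\eta\int fe^{\bar T-s/2}dP_0+\varepsilon_d\qquad(0\le f\le1).$$
This inequality survives the restoration of the deleted threads.

Apply it to the indicator of $\{P_1>(1+2\eta)e^{\bar T-s/2}P_0\}$, and then to that of $\{P_1<(1-2\eta)e^{\bar T-s/2}P_0\}$. In each case $\int fe^{\bar T-s/2}dP_0\le\varepsilon_d/\eta$, so the set is negligible under both laws. The event $T\ne\bar T$ is negligible under both as well. ∎

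## 5. Estimation and sharp thresholds

### 5.1. The estimator

Let $\hat C_{ij}(k)=N^{-1}\sum_n\hat S_{i,n+k}\hat S_{j,n}^\top$, where the sum runs over the $n$ for which both slots are observed. Given a level $y>0$, put $L=\lceil\sqrt y\,\rceil$. Stack the entries of $\hat C_{ij}(k)$ for $|k|\le L$, row by row, into a vector $\hat\rho_{ij}$. Let $\hat V_{ij}$ be the matrix given by Bartlett's formula, with blocks
$$\hat V_{ij}(k,k')=\sum_{|l|\le\log^2d}\hat C_{ii}(l+k-k')\otimes\hat C_{jj}(l),\qquad|k|,|k'|\le L.$$
Define
$$Q_{ij}=N\,\hat\rho_{ij}^\top\hat V_{ij}^{-1}\hat\rho_{ij},\qquad\hat G(y)=\big\{\{i,j\}:\ i<j,\ Q_{ij}>2y+y^{3/4}\big\},$$
with $Q_{ij}=0$ if $\hat V_{ij}$ is singular. The estimator depends only on the data and on $y$. For $y\le 2\log d$, it takes $\tilde O(d^2N)$ arithmetic operations.

**Lemma 4.** *Assume (2), and let $y\to\infty$ with $y\le2\log d$. An unlinked pair belongs to $\hat G(y)$ with probability $o(e^{-y})$. A link with parameter $\theta$ is missed with probability at most*
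$$2\exp\Big(-\tfrac12\Big((1-o(1))\sqrt{N\mathcal I_{ij}(\theta)}-(1+o(1))\sqrt{2y}\Big)_+^2\Big)+\varepsilon_d.$$
*Both bounds are uniform over pairs and over $\theta\in\Theta$.*

*Proof.* Condition on a regular network. Identify a vector $w$ of weights $w_k\in\mathbb R^{2\times2}$, $|k|\le L$, with the function $w(\omega)=\sum_kw_ke^{-\mathrm ik\omega}$. Introduce
$$\langle w,w'\rangle_*=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}(w^*F_iw'F_j)\,d\omega,\qquad w_\theta=F_i^{-1}F_\theta JF_j^{-1}.$$
Then $\|w\|_*\asymp D\|w\|_2$ and $\|w_\theta\|_*^2=\mathcal I_{ij}(\theta)$.

By (R2) and Lemma 5, the matrices $\hat C_{ii}(k)$ in use are within $\tilde O(\sqrt D)$ of the Fourier coefficients of $F_i$, outside a negligible event. Hence $w^\top\hat V_{ij}w=(1+\tilde O(D^{-1/2}))\|w\|_*^2$ for all $w$, and
$$Q_{ij}=\big(1+\tilde O(D^{-1/2})\big)\max_{\|w\|_*=1}T_w^2,\qquad T_w=\sqrt N\,w^\top\hat\rho_{ij}.$$

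Each $T_w$ is covered by Lemma 1, with variance $1+\tilde O(D^{-1/2})$. Its center is $0$ for an unlinked pair and $\sqrt N\langle w,w_\theta\rangle_*+\tilde O(D^{-2})$ for a link. By Chernoff's bound, a deviation $x=O(\sqrt{\log d})$ in a given direction has probability at most $2e^{-x^2/2}+\varepsilon_d$.

For an unlinked pair, take a $(1/y)$-net of the unit sphere with $\exp(O(\sqrt y\log y))$ points. If $Q_{ij}>2y+y^{3/4}$, some point of the net has $T_w^2>2y+y^{3/4}-O(1)$. This has probability at most $\exp(-y-\frac12y^{3/4}+O(\sqrt y\log y))+\varepsilon_d=o(e^{-y})$.

For a link, let $w$ be the normalized Fourier truncation of $w_\theta$. The functions $D^2w_\theta$ have uniformly bounded derivatives, and $L\to\infty$. So $\langle w,w_\theta\rangle_*=(1-o(1))\|w_\theta\|_*$, and the lower tail bound for $T_w$ gives the claim. ∎

### 5.2. Exact and partial recovery

**Theorem 2 (Exact recovery).** *Assume (A1)–(A3), let $N_*$ be given by (1), and suppose that $N/N_*\to\tau\in[0,\infty)$.*

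1. *If $\tau>1$, then $\mathbb P(\hat G(2\log d)=G)\to1$.*
2. *If $\tau<1$, then $\mathbb P(\hat G=G)\to0$ for every estimator $\hat G$ based on $S$.*

*Proof.* Put $t_0=2\sqrt{\log d}$ and $t_1=\sqrt{2\log(dD)}$. Then
$$N_*\mathcal I_*=(t_0+t_1)^2,\qquad\log p_{ij}=\tfrac12(t_1^2-t_0^2)+O(1).$$

Let $\tau>1$, and apply Lemma 4 with $y=2\log d$. The expected number of false links is $o(1)$. Each link is missed with probability at most $(dD)^{-1-c}$, and the expected number of links is $O(dD)$. This proves part 1.

For part 2 we may assume $\tau>1/2$, since an estimator can discard data. Passing to subsequences, we may also assume that the class proportions converge. Then $D^2\mathcal I_{ij}$ converges uniformly on $\Theta$ for each pair of classes. So there are two classes, possibly equal, and a closed ball $\mathcal B\subset\mathcal O$, such that $s=N\mathcal I_{ij}(\theta)$ satisfies
$$t_0\le\sqrt s\le t_0+(1-c)t_1\tag{14}$$
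for $i,j$ in these classes and $\theta\in\mathcal B$. Let $\mathcal N$ be the set of unlinked pairs of this kind. With probability tending to one, the network is regular and $|\mathcal N|\ge cd^2$.

*Some unlinked pair has a large score.* Fix such a network, $\theta\in\mathcal B$ and a small $\delta>0$. For $e\in\mathcal N$, let $\zeta_e=T'_e/\sqrt s$, where $T'_e$ is the version of $T_e^\theta$ given by Lemma 1. For $e\ne e'$ and $\alpha,\alpha'=O(t_0)$, that lemma and (4) give
$$\mathbb Ee^{\alpha\zeta_e+\alpha'\zeta_{e'}}=(1+o(1))\,e^{(\alpha^2+\alpha'^2)/2}.\tag{15}$$

Take $\alpha=(1-\delta)t_0$ and
$$\chi_e=e^{\alpha\zeta_e-\alpha^2/2}\,\mathbf 1\{|\zeta_e-\alpha|\le\delta t_0/2\}.$$
Using (15) at $\alpha$ and at $\alpha\pm\delta t_0/2$, we find $\mathbb E\chi_e=1+o(1)$. We also have $\mathbb E\chi_e\chi_{e'}\le1+o(1)$ and $\chi_e\le d^{2-2\delta}$. Thus $\operatorname{Var}\sum_e\chi_e=o(|\mathcal N|^2)$. By Chebyshev's inequality, with probability tending to one some $e\in\mathcal N$ has $T_e^\theta\ge(1-2\delta)t_0\sqrt s$.

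*The true graph has small posterior probability.* Remove the conditioning, and let $\mathrm{LR}_e^\theta$ be the ratio in Theorem 1. By a union bound, its expansion holds for all unlinked pairs at once outside a negligible event. For the pair just found,
$$\log\big(p_e\,\mathrm{LR}_e^\theta\big)\ge\tfrac12\big(t_1^2-(\sqrt s-t_0)^2\big)-2\delta t_0\sqrt s-O(1).$$
By (14), this is at least $c'\log d$ for some $c'>0$ if $\delta$ is small.

Hence, uniformly in $\theta\in\mathcal B$, we have $\sum_{e\in\mathcal N}p_e\mathrm{LR}_e^\theta\ge d^{c'}$ with probability tending to one. Let $\Pi$ be the parameter law for the two classes. By Fubini's theorem and Markov's inequality, with probability tending to one this bound holds on a set of $\theta$ of $\Pi$-measure at least $\Pi(\mathcal B)/2$. Bayes' formula then gives
$$\frac1{\mathbb P(G\mid S)}\ge\sum_{e\in\mathcal N}\frac{\mathbb P(G+e\mid S)}{\mathbb P(G\mid S)}=\sum_{e\in\mathcal N}\frac{p_e}{1-p_e}\int\mathrm{LR}_e^\theta\,\Pi(d\theta)\ge\tfrac12\Pi(\mathcal B)\,d^{c'}.$$

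So the posterior probability of the true graph tends to zero in probability. For any estimator and any $\epsilon>0$,
$$\mathbb P(\hat G=G)\le\epsilon+\mathbb P\big(\mathbb P(G\mid S)>\epsilon\big),$$
which proves part 2. ∎

Before the whole graph can be recovered, links become visible in decreasing order of their information. Write $|\hat G\triangle G|$ for the number of misclassified pairs.

**Theorem 3 (Partial recovery).** *Assume (A1)–(A3), $D=o(d)$ and $N\asymp D^2\log(d/D)$. Then*
$$\inf_{\hat G}\mathbb E|\hat G\triangle G|=\sum_{i<j}p_{ij}\,\Pi_{ij}\big(\theta:\ N\mathcal I_{ij}(\theta)<2\log(d/D)\big)+o(dD),$$
*and $\hat G(\log(d/D))$ attains the infimum up to $o(dD)$.*

*Proof.* Put $y=\log(d/D)$, so that $p_{ij}\asymp e^{-y}$. Write $s=N\mathcal I_{ij}(\theta)$ and fix $\delta>0$.

The function $\mathcal I_{ij}$ is homogeneous of degree two in $(\lambda_{ij},\lambda_{ji})$. Hence the set of $\theta\in\Theta$ with $|s-2y|\le2\delta y$ has Lebesgue measure $O(\delta)$. Its $\Pi_{ij}$-measure tends to zero with $\delta$, uniformly in $d$, $i$ and $j$.

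By Lemma 4, $\hat G(y)$ contains $o(dD)$ false links on average. It misses a link with $s>2(1+\delta)y$ with probability $o(1)$. Letting $\delta\to0$ gives the upper bound.

For the lower bound, let $f$ be the probability, given the data, that an estimator includes $\{i,j\}$. Fix a compact set $\mathcal K\subset\mathcal O$, and let $\theta\in\mathcal K$ have $s<2(1-\delta)y$. Lemma 1 gives $P_1(T>s+\delta y/2)=o(1)$. Theorem 1 then yields
$$\int f\,dP_1\le2e^{(1-\delta/2)y}\int f\,dP_0+o(1).$$
So the pair is misclassified with probability at least
$$\big(1-p_{ij}-2p_{ij}e^{(1-\delta/2)y}\big)\int f\,dP_0+p_{ij}\Big(\Pi_{ij}\big(\theta\in\mathcal K:\ s<2(1-\delta)y\big)-o(1)\Big).$$
The first term is nonnegative for large $d$. Sum over all pairs, let $\mathcal K$ increase to $\mathcal O$, and let $\delta\to0$. ∎

**Remark 1.** The function $f$ in the last proof may depend on $G^-$. So the lower bound of Theorem 3 holds even for an observer who, when deciding on a pair, is told all the other links. ◇

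**Example 2.** Take one class with $p_{ij}=D/d$, and let $\Theta$ shrink to a point $(\lambda,\lambda,m,m)$. Then $D^2\mathcal I_*$ approaches $2$, whatever $\lambda$, $m$ and the offspring family. The threshold for exact recovery approaches $(3+2\sqrt2)D^2\log d$ when $D=d^{o(1)}$, and $8D^2\log d$ when $D\asymp d$. For $D=o(d)$, the threshold for making only $o(dD)$ errors approaches $D^2\log(d/D)$. ◇

## 6. Concluding remarks

Under (A1)–(A3), the totals reveal the hidden graph after $N_*\asymp D^2\log d$ slots and, to leading order, no earlier. Theorem 1 explains why covariances suffice. Once the parameters of the other links are integrated out, the evidence for a link lies in the cross-covariances of its two endpoints.

The following cases are not covered.

- *Small degrees.* We have not optimized $C_0$, and the proofs do not reach bounded degrees. There the terms of order three no longer vanish, and we expect a different constant.
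- *Identical links.* The density in (A3) is needed. If all links had the same known parameter, the mean traffic would reveal every degree and Theorem 1 would fail. The competing graphs would then be those obtained by switches that preserve degrees.
- *Other graphs and traffic.* Lemmas 2 and 6 use expansion, and the thread representation uses Poisson immigration. Graphs with hubs or bottlenecks, and bursty immigration, may have different thresholds.

## Appendix A. Two auxiliary lemmas

Both lemmas are of a known type. The first uses the method of Stein and Tikhomirov [15]. The second is the bound on electrical flows in expanders that underlies [11].

**Lemma 5.** *Let $\zeta_1,\dots,\zeta_N$ be centered, with $|\zeta_n|\le a$. Suppose that subfamilies whose index sets are more than $\ell$ apart are independent, where $1\le\ell\le N$. Put $X=\sum\zeta_n$. If $\ell a\le1$, then*
$$\log\mathbb Ee^X=\tfrac12\operatorname{Var}X+O(N\ell^2a^3).$$
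*For any $a$, we have $|X|\le a\sqrt{N\ell}\,\log^2d$ outside a negligible event.*

*Proof.* Let $M(t)=\mathbb Ee^{tX}$ for $t\in[0,1]$. Let $U_n$ and $U'_n$ be the sums of the $\zeta_k$ over $|k-n|\le\ell$ and $|k-n|\le2\ell$, respectively. The variable $\zeta_n$ is independent of $X-U_n$, and $\zeta_nU_n$ is independent of $X-U'_n$. Hence
$$\begin{aligned}\mathbb E[\zeta_ne^{tX}]&=\mathbb E\big[\zeta_n(e^{tU_n}-1)e^{t(X-U_n)}\big]\\&=t\,\mathbb E\big[\zeta_nU_ne^{t(X-U'_n)}\big]+O(\ell^2a^3)M(t)\\&=\big(t\,\mathbb E[\zeta_nU_n]+O(\ell^2a^3)\big)M(t).\end{aligned}$$
Summing over $n$ gives $M'(t)/M(t)=t\operatorname{Var}X+O(N\ell^2a^3)$. Integrating proves the first claim.

Applied to $\pm X/(a\sqrt{N\ell})$, the first claim bounds both exponential moments by a constant. The second claim follows from Markov's inequality. ∎

**Lemma 6.** *Let $M$ be a $d\times d$ zero–one matrix with row and column sums $(1+o(1))k$ and $\|M-(k/d)\mathbf 1\mathbf 1^\top\|=o(k)$. For every balanced $r=(r',r'')\in\mathbb R^{2d}$ there is a matrix $\phi$, linear in $r$ and supported on the support of $M$, with row sums $r'$ and column sums $r''$, such that*
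$$\|\phi\|_1\le C\log d\,\|r\|_1,\qquad\|\phi\|_2\le Ck^{-1/2}\|r\|_2.$$

*Proof.* Consider the bipartite graph of $M$, with degree matrix $\mathsf D$ and Laplacian $\mathsf L$. Let $\mathsf P=\mathrm{Id}-\frac12\mathsf L\mathsf D^{-1}$ be the lazy walk. By the hypotheses, all eigenvalues of $\mathsf P$ other than the simple eigenvalue $1$ lie in $[0,3/4]$.

The vector $v=(r',-r'')$ has sum zero, and the degrees are comparable. Hence
$$\|\mathsf P^lv\|_2\le C(3/4)^l\|v\|_2,\qquad\|\mathsf P^lv\|_1\le\min\{1,C\sqrt d\,(3/4)^l\}\,\|v\|_1.$$
So $\psi=\frac12\mathsf D^{-1}\sum_{l\ge0}\mathsf P^lv$ solves $\mathsf L\psi=v$, with $\|\psi\|_1\le Ck^{-1}\log d\,\|r\|_1$ and $\|\psi\|_2\le Ck^{-1}\|r\|_2$.

Let $\phi_{ab}$ be $M_{ab}$ times the difference between $\psi$ at row $a$ and $\psi$ at column $b$. This matrix has the required margins. It also satisfies $\|\phi\|_1\le Ck\|\psi\|_1$ and $\|\phi\|_2\le C\sqrt k\,\|\psi\|_2$. ∎
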